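# Non-Clashing and Local Preference-Based Teaching: A Square-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Mansouri, Chen, Vartanian, Zhu and Singla describe batch and sequential teaching through the learner's preference function. Preferences that depend on the version space give the no-clash teaching dimension. Preferences that depend on the current hypothesis give the local preference-based teaching dimension. They show that either dimension can exceed the other by a constant factor. We ask how far apart the two can be on a class of $N$ hypotheses, and find that the answer is asymmetric. The local model can win by a factor $\Theta(\log N)$, whereas the largest factor by which it can lose is $(\log N)^{1/2+o(1)}$. The main result is that every class of no-clash dimension $t$ can be taught to a local learner with $O(\sqrt{t\log N\log\log N})$ examples. Random tournaments, for which $t=1$, require $\Omega(\sqrt{\log N/\log\log N})$ examples. Finally, we show that the largest local teaching dimension of an arbitrary class of at most $N$ hypotheses is $(1+o(1))\log N/\log\log N$.

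## 1 Introduction

In machine teaching, a teacher chooses labeled examples that lead a learner to a target hypothesis. The number of examples needed depends on how the learner chooses among the hypotheses that remain consistent.

In the batch setting, a fixed ranking of the hypotheses gives the recursive teaching dimension, RTD (Zilles et al., 2011). The best collusion-free batch learner gives the no-clash teaching dimension, NCTD (Kirkpatrick et al., 2019). Every class of $N$ hypotheses satisfies $\mathrm{NCTD}\le\mathrm{RTD}\le\log N$. Simon (2022) showed that the gap can be essentially as large as this allows: classes built from random tournaments have $\mathrm{NCTD}=1$ and $\mathrm{RTD}\ge\log N-O(\log\log N)$.

In the sequential setting, Chen et al. (2018) introduced *local* learners, whose ranking depends on their current hypothesis. We write LTD for the teaching dimension of the best collusion-free local learner. Mansouri et al. (2020) placed the local and non-clashing models in one framework, as the preference families $\Sigma_{\mathsf{local}}$ and $\Sigma_{\mathsf{gvs}}$, and proved them incomparable. They give a class with $\mathrm{NCTD}=1$ and $\mathrm{LTD}=2$, and powersets with $\mathrm{NCTD}\ge\frac76\mathrm{LTD}$. They also suggest a closer study of the local family.

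To our knowledge, the available general upper bounds on LTD all come from $\mathrm{LTD}\le\mathrm{RTD}$. Besides $\log N$, they include $O(d^2)$ for VC dimension $d$ (Hu et al., 2017), and $O(d\log(1+\ell/d))$ for Littlestone dimension $\ell$ (Hanneke and Shaeiri, 2026). By Simon's result, no such bound can give $o(\log N)$, even for classes with $\mathrm{NCTD}=1$. This leaves open whether a good non-clashing teacher is of any use to a local learner.

### 1.1 Overview of Main Results

Table 1 compares our bounds with the earlier ones.

| Maximum over classes of size at most $N$ | Earlier lower bound | Earlier upper bound | This paper |
|---|---|---|---|
| $\mathrm{LTD}/\mathrm{NCTD}$ | $2$ | $\log N$ | $(\log N)^{1/2+o(1)}$ |
| $\mathrm{NCTD}/\mathrm{LTD}$ | $7/6$ | $\log N$ | $\Theta(\log N)$ |
| $\mathrm{LTD}$ | $(1-o(1))\frac{\log N}{\log\log N}$ | $\log N$ | $(1+o(1))\frac{\log N}{\log\log N}$ |

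*Table 1: Overview of the results. The earlier lower bounds are from Mansouri et al. (2020).*

- Every class satisfies $\mathrm{LTD}=O(\sqrt{\mathrm{NCTD}\cdot\log N\log\log N})$. The proof turns a non-clashing teacher into a structure in the label matrix, and that structure into a preference function (Section 4).
- For $\mathrm{NCTD}=1$, this bound is tight up to a factor $O(\log\log N)$. In the other direction, there are classes with $\mathrm{LTD}=2$ and $\mathrm{NCTD}=\Omega(\log N)$ (Section 4).
- Among classes of a given size, the powerset is asymptotically the hardest for local learners (Section 5).

The square root arises because an example constrains every later jump of the learner. Each of $T$ jumps can therefore extract new information from each of $T$ earlier examples, and $O(T)$ examples can convey about $T^2$ bits.

## 2 The Teaching Model with Local Preferences

**The teaching domain.** Let $\mathcal X$ be finite and let $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ contain at least two hypotheses. An example is a pair $(x,y)\in\mathcal X\times\{0,1\}$. For $U\subseteq\mathcal H$ and a set or sequence $S$ of examples, $U(S)$ denotes the members of $U$ consistent with $S$. We say that $S$ *refutes* the others. Logarithms are binary, except for $\ln$.

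**Local learners.** A local preference function assigns a number $\sigma(h';h)$ to each pair of hypotheses. The learner starts at $h_0$. On receiving the $i$-th example $z_i$, it moves to
$$h_i\in\arg\min_{h'\in\mathcal H(z_1,\dots,z_i)}\sigma(h';h_{i-1}).$$
The teacher sees $h_i$ and must bring the learner to the target at some time $i\ge1$, however ties are broken. The function $\sigma$ is *collusion-free* if a hypothesis chosen as the unique minimizer remains the unique minimizer under any further examples consistent with it.

We let $\mathrm{LTD}(\mathcal H,h_0)$ be the number of examples needed for the worst target, minimized over collusion-free local $\sigma$. This is the parameter $\Sigma_{\mathsf{local}}\text{-}\mathsf{TD}_{\mathcal X,\mathcal H,h_0}$ of Mansouri et al. (2020).

**Non-clashing teachers.** Such a teacher assigns to each $h$ a set $Z(h)$ of examples consistent with $h$. For any distinct $g,h$, it is required that $Z(g)$ refutes $h$ or $Z(h)$ refutes $g$. The least possible value of $\max_h|Z(h)|$ is $\mathrm{NCTD}(\mathcal H)$. Mansouri et al. (2020, Section 4.2) identify it with $\Sigma_{\mathsf{gvs}}\text{-}\mathsf{TD}$.

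## 3 Building Local Preference Functions

### 3.1 Strict Learners

A *strict learner* on $U$ consists of an initial hypothesis and, for each $h\in U$, a list of all members of $U$ that begins with $h$. From $h$, it moves to the first consistent member of that list. Strict learners are local and win-stay lose-shift, so they are collusion-free.

A sequence of examples *reaches* $g$ if the learner is at $g$ after receiving it. All its examples are then consistent with $g$. Let $\tau(U,r)$ be the least $k$ such that some strict learner on $U$, started at $r$, reaches every member of $U$ with at most $k$ examples. Put $\tau(U)=\min_r\tau(U,r)$ and $\tau(\varnothing)=0$.

We repeatedly use the following observation. Suppose that all members of $R\subseteq U$ list $R$ first. Then a learner in $R$ stays in $R$, and behaves as a learner on $R$, as long as some member of $R$ is consistent.

**Lemma 1.** *For $r\in U$, we have $\tau(U)\le\log|U|$ and $\tau(U,r)\le1+\max_{P\subseteq U\setminus\{r\}}\tau(P)$. In particular,*
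$$\mathrm{LTD}(\mathcal H,h_0)\le1+\max_{U\subseteq\mathcal H}\tau(U).\tag{3.1}$$

*Proof.* We use induction on $|U|$, the case $|U|=1$ being trivial. Let $z$ be an example for which $B=U(z)$ and $R=U\setminus B$ are both nonempty. Take a learner on $R$, and an optimal learner on $B$ with initial hypothesis $c$. Let members of $R$ list $R$ first and then $c$, and let members of $B$ list $B$ first. Start in $R$.

Targets in $R$ are taught as before. Since $z$ sends the learner to $c$, targets in $B$ cost at most $1+\tau(B)$. For the first bound, choose $z$ with $|B|\le|U|/2$. For the second, choose $z$ that refutes $r$. ∎

### 3.2 Reducing to Smaller Classes

**Definition 1 (Reduction).** A class $U$ *reduces to size $s$ with $k$ examples* if some nonempty $R\subsetneq U$ satisfies
$$\tau(U)\le\max\Big\{\tau(R),\ k+\max_{P\subseteq U,\ |P|\le s}\tau(P)\Big\}.$$

As in recursive teaching, we remove a block of hypotheses and give priority to the remainder $R$. Our block is a union of version spaces, and we distribute its members evenly among them. Matchings between hypotheses and samples are also used by Simon and Telle (2023).

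**Lemma 2.** *Let $V_1,\dots,V_m$ be nonempty subsets of $U$, and let $s=\lceil|U|/m\rceil$. There is a nonempty $J\subseteq[m]$ such that each $g\in\bigcup_{\ell\in J}V_\ell$ can be assigned to an $\ell\in J$ with $g\in V_\ell$, and no index receives more than $s$ elements.*

*Proof.* Choose a minimal nonempty $J$ with $|\bigcup_{\ell\in J}V_\ell|\le s|J|$. It exists because $[m]$ satisfies the inequality. Let $G$ be a nonempty subset of this union, and let $J'$ consist of the $\ell\in J$ for which $V_\ell$ meets $G$.

If $J'=J$, then $|G|\le s|J'|$. Otherwise, by minimality, the sets indexed by $J\setminus J'$ cover more than $s|J\setminus J'|$ elements. None of these lies in $G$, so again $|G|\le s|J'|$. Hall's theorem gives the assignment. ∎

**Lemma 3.** *Partition $U$ into nonempty sets $R$ and $B$. Partition $B$ into a possibly empty set $I$ and sets $P_i$ with $|P_i|\le s+1$, and choose $c_i\in P_i$. Give each $h\in R\cup I$ an ordering of $B$, beginning with $h$ if $h\in I$.*

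*Call a strict learner compatible if it starts in $R$, members of $R$ list $R$ first and then $B$ in the given order, and members of $I$ list $B$ first in the given order. Suppose that for every compatible learner:*

1. *each member of $I$ is reached with at most $k$ examples;*
2. *each $c_i$ is reached with at most $k$ examples that are consistent with all of $P_i$.*

*Then $U$ reduces to size $s$ with $k+1$ examples.*

*Proof.* Choose a compatible learner that is optimal on $R$. Let members of $P_i$ list $P_i$ first, according to an optimal learner on $P_i$ started at $c_i$. The examples leading to $c_i$ refute nothing in $P_i$. Hence targets in $P_i$ cost at most $k+\tau(P_i,c_i)$, and Lemma 1 applies. ∎

## 4 Comparing the Non-Clashing and Local Models

### 4.1 Complexity Results

**Theorem 4.** *The following hold.*

1. *For every class $\mathcal H$ of size $N\ge16$ and every $h_0\in\mathcal H$,*
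$$\mathrm{LTD}(\mathcal H,h_0)=O\Big(\sqrt{\mathrm{NCTD}(\mathcal H)\,\log N\,\log\log N}\Big).$$
2. *For every sufficiently large $N$, some class of size $N$ has $\mathrm{NCTD}(\mathcal H)=1$ and, for every $h_0$,*
$$\mathrm{LTD}(\mathcal H,h_0)\ge\tfrac12\sqrt{\log N/\log\log N}.$$
3. *For every $d\ge2$, some class of size $2^{d+1}-1$ has $\mathrm{NCTD}(\mathcal H)>d/10$ and $\mathrm{LTD}(\mathcal H,h_0)\le2$ for some $h_0$.*

Since $1\le\mathrm{NCTD}(\mathcal H)\le\log|\mathcal H|$, we obtain the first two rows of Table 1.

**Corollary 5.** *Over all classes of size at most $N$ and all initial hypotheses, the maximum of $\mathrm{LTD}/\mathrm{NCTD}$ is $(\log N)^{1/2+o(1)}$, and the maximum of $\mathrm{NCTD}/\mathrm{LTD}$ is $\Theta(\log N)$.*

We prove Part 1 next. Parts 2 and 3 are proved in Appendix C.

### 4.2 From a Non-Clashing Teacher to a Local Learner

The proof needs two definitions and three lemmas. We view a class as a binary matrix with hypotheses as rows and instances as columns.

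**Definition 2 (Chain).** A *$k$-chain* of length $m$ in $U$ is a sequence $(h_1,S_1),\dots,(h_m,S_m)$ with the following properties. Each $S_i$ is a set of at most $k$ examples, $h_i\in U(S_i)$, and $S_j$ refutes $h_i$ whenever $i<j$.

**Definition 3 (Mixing rectangle).** Let $\kappa\ge1$ be an integer and put $\eta=2^{-100\kappa}$. Let $A\subseteq U$ satisfy $|A|\ge2^{1500\kappa^2}$, and let $W\subseteq\mathcal X$ be nonempty. The rectangle $A\times W$ is *$\kappa$-mixing* if, possibly after exchanging the two labels, the following hold for some $p\in[2^{-\kappa-2},1/2]$.

- **(M1)** For every $W'\subseteq W$, at least $|A|/8$ rows of $A$ are *light* for $W'$, meaning that they have at most $\sqrt p\,|W'|$ ones in $W'$.
- **(M2)** For every $A'\subseteq A$ with $|A'|\ge\eta|A|$ and every label $b$, fewer than $\eta|W|$ columns of $W$ have label $b$ in fewer than $p^2|A'|$ rows of $A'$.

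A non-clashing teacher forces one of these structures in every large subclass.

**Lemma 6.** *There is an absolute constant $C\ge6$ with the following property. Let $|\mathcal H|=N\ge16$, $t=\mathrm{NCTD}(\mathcal H)$ and $U\subseteq\mathcal H$. If an integer $\kappa\ge1$ satisfies $Ct\kappa^2\log\log N\le\log|U|$, then $U$ contains a $1$-chain of length $2^\kappa+1$ or a $\kappa$-mixing rectangle.*

The proof is in Appendix A. Either structure lets the teacher convey $\Omega(\kappa)$ bits per example.

**Lemma 7.** *If $U$ contains a $1$-chain of length $m+1\ge2$, then $U$ reduces to size $\lceil|U|/m\rceil$ with $2$ examples.*

*Proof.* Apply Lemma 2 to $U(S_2),\dots,U(S_{m+1})$. Put $B=\bigcup_{\ell\in J}U(S_\ell)$ and $R=U\setminus B$, so that $h_1\in R$. Every member of $R$ orders $B$ by beginning with the $h_\ell$, $\ell\in J$, in increasing order of $\ell$.

For $\ell\in J$, the example in $S_\ell$ refutes $R$ and all earlier members of the chain. It therefore reaches $h_\ell$. Let $P_\ell$ consist of $h_\ell$ and the hypotheses assigned to $\ell$ that lie outside $\{h_i:i\in J\}$. Apply Lemma 3 with $I=\varnothing$. ∎

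**Lemma 8.** *If $U$ contains a $\kappa$-mixing rectangle, then for some integer $T$ with $1\le T\le6\kappa$, the class $U$ reduces to size $\lceil2^{-\kappa T}|U|\rceil$ with $2T+2$ examples.*

In this construction, the teacher first sends $T$ examples as a message. It then forces $T$ jumps, each of which reveals more about the whole message. The difficulty is that a jump requires an example that refutes the current hypothesis, and such examples must be available for every target in the block. Appendix B gives the full proof.

*Proof of Part 1 of Theorem 4.* Put $t=\mathrm{NCTD}(\mathcal H)$, $\Lambda=\log\log N$ and $f(u)=32\sqrt{Ct\Lambda u}$. We prove by induction on $|U|$ that $\tau(U)\le f(\log|U|)$ for every nonempty $U\subseteq\mathcal H$. The theorem then follows from (3.1).

Let $u=\log|U|$ and $\rho=\sqrt{u/(Ct\Lambda)}$. If $\rho<2$, Lemma 1 gives $\tau(U)\le u\le f(u)$.

Otherwise, let $\kappa=\lfloor\rho\rfloor\ge2$. By Lemmas 6–8, there is a $T$ with $1\le T\le6\kappa$ such that $U$ reduces to size $\lceil2^{u-\kappa T}\rceil$ with at most $4T$ examples. Since $\kappa T\le6\kappa^2\le u$, this size is at most $2^{u-\kappa T+1}\le2^{u-\kappa T/2}$. By concavity,
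$$f(u)-f(u-\kappa T/2)\ge f'(u)\frac{\kappa T}{2}=\frac{8\kappa T}{\rho}\ge4T.$$
By the induction hypothesis, both terms of the maximum in Definition 1 are at most $f(u)$. ∎

**Remark.** The constant $2$ in Part 3 cannot be lowered, because $\mathrm{LTD}=1$ implies $\mathrm{RTD}=1$ (Mansouri et al., 2020, Appendix C.2).

## 5 Local Teaching Complexity w.r.t. the Size of the Class

When NCTD is close to $\log N$, Part 1 of Theorem 4 gives no saving. The tools of Section 3 still give a sharp worst-case bound.

**Theorem 9.** *The maximum of $\mathrm{LTD}(\mathcal H,h_0)$ over all classes of size at most $N$ and all $h_0$ is $(1+o(1))\log N/\log\log N$.*

The lower bound is the counting argument of Mansouri et al. (2020, Section 6.1): teaching $\{0,1\}^d$ with $k$ examples requires $2^d<(2d)^{k+1}$. For the upper bound we use the following lemma, proved in Appendix D.

**Lemma 10.** *Let $|U|=n\ge2$ and $j\ge1$. For some integer $m$ with $(\ln n)^j/(2\,j!)\le m\le n$, the class $U$ reduces to size $\lceil n/m\rceil$ with $j+1$ examples.*

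*Proof of Theorem 9.* Let $N$ be large. Put $\Lambda=\log\log N$, $j=\lceil\Lambda\rceil$, $u_0=(\log N)/\Lambda^2$ and
$$\delta=j\log\frac{u_0\ln2}{j}-2=j\big(\Lambda-O(\log\Lambda)\big).$$
If $\log|U|>u_0$, then $m\ge2^{\delta+1}$ in Lemma 10. So $U$ reduces to size $2^{-\delta}|U|$ with $j+1$ examples. Smaller classes have $\tau(U)\le u_0$ by Lemma 1. Induction gives
$$\tau(U)\le u_0+\frac{j+1}{\delta}\log|U|.$$
For $|U|\le N$ this is at most $(1+o(1))(\log N)/\Lambda$, and (3.1) applies. ∎

## 6 Conclusion and Future Work

We have determined, up to doubly logarithmic factors, the largest ratio in each direction between the non-clashing and local teaching dimensions. A non-clashing teacher with one example per hypothesis may be of almost no help to a learner with a fixed ranking. For a local learner, it always lowers the cost to $(\log N)^{1/2+o(1)}$.

For $\mathrm{NCTD}=1$, our upper and lower bounds still differ by a factor of order $\log\log N$. We also do not know the best dependence on $t=\mathrm{NCTD}$ when $t$ grows. In particular, it would be interesting to decide whether $\sqrt{t\log N}$ can be replaced by $t+\sqrt{\log N}$, up to powers of $\log\log N$.

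## Appendix A. Supplementary Materials for Section 4: Proof of Lemma 6

Step (i) adapts the protocol of Nisan and Wigderson (1995), replacing rank by the size of triangular submatrices, a parameter used by Lovász and Saks (1993). Step (iii) is in the spirit of the iterative sparsification of Nguyen et al. (2023).

Put $L=2^\kappa$ and assume that every $1$-chain in $U$ has length at most $L$. Fix a non-clashing teacher $Z$ with $|Z(h)|\le t$. Let $X$ be the set of instances occurring in the sets $Z(h)$, $h\in U$. The matrix $U\times X$ has at most $tN^2$ entries.

An *$\varepsilon$-subrectangle* retains at least an $\varepsilon$ fraction of the rows and at least an $\varepsilon$ fraction of the columns. Set
$$\eta_0=\eta/8,\qquad i_0=\lceil\log(\kappa+2)\rceil,\qquad c=1+i_0\log(1/\eta_0),$$
$$\beta=\lceil2^c\ln(tN^2)\rceil+2,\qquad Q=\beta^{2\kappa+2}.$$
The hypothesis of the lemma implies $t,\kappa\le\log N$. Therefore $c=O(\kappa\log\log N)$ and $\log(Q+1)=O(\kappa^2\log\log N)$. For a sufficiently large absolute constant $C$, we have
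$$|U|\ge16,\qquad(Q+1)^t\le|U|^{1/4},\qquad2^{-c}|U|^{1/2}\ge2^{1500\kappa^2}.\tag{A.1}$$

**Step (i).** *Some rectangle $A_0\times W_0\subseteq U\times X$ with $|A_0|\ge|U|^{1/2}$ has no constant $2^{-c}$-subrectangle.*

Suppose otherwise. Call a rectangle *final* if it is constant or has fewer than $|U|^{1/2}$ rows. For a label $b$, let $\rho_b(A\times W)$ be the maximum length of a $1$-chain with hypotheses in $A$ and samples $\{(x,b)\}$, $x\in W$. Define
$$\varphi=\lceil\log(\rho_0+1)\rceil+\lceil\log(\rho_1+1)\rceil.$$
This potential is at most $2\kappa+2$ and does not increase on subrectangles. We show by induction that a rectangle of potential $\varphi$ can be partitioned into at most $\beta^\varphi$ final rectangles.

A non-final rectangle $A\times W$ has a $2^{-c}$-subrectangle $A'\times W'$ with a constant label, say $1-b$. A chain with label $b$ in $A'\times W$, followed by one in $A\times W'$, is again a chain. Hence
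$$\rho_b(A'\times W)+\rho_b(A\times W')\le\rho_b(A\times W).$$
The right side is positive because $A\times W$ is not constant. One of the two strips therefore has strictly smaller potential than $A\times W$.

Remove that strip and repeat on the remaining rectangle until it is empty or final. Each removal takes at least a $2^{-c}$ fraction of the remaining entries. So we obtain at most $\beta$ pieces, each of which is final or has smaller potential. This completes the induction.

In particular, $U\times X$ has a partition into at most $Q$ final rectangles. At most $Q|U|^{1/2}$ rows meet a non-constant part. To each other row $g$, associate the set of parts containing the entries $(g,x)$ with $x$ occurring in $Z(g)$. There are at most $(Q+1)^t$ such sets.

If $g$ and $h$ have the same set, then both rows meet all of these constant parts. They then agree on all instances of $Z(g)\cup Z(h)$, so $g=h$. By (A.1),
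$$|U|\le Q|U|^{1/2}+(Q+1)^t\le|U|^{3/4}+|U|^{1/4}<|U|,$$
a contradiction.

**Step (ii).** *In every $2^{1-c}$-subrectangle $A\times W$ of $A_0\times W_0$, both labels have density greater than $1/(4L)$.*

Suppose that label $b$ has density at most $1/(4L)$. Let $A'$ consist of the rows with at most $|W|/(2L)$ entries equal to $b$, so that $|A'|\ge|A|/2$. While some row of $A'$ has label $b$ in a remaining column, record that row and column, and delete all columns in which the row has label $b$.

The recorded pairs form a $1$-chain, so there are at most $L$ rounds. At least half of the columns survive. Together with $A'$, they form a constant $2^{-c}$-subrectangle of $A_0\times W_0$, contradicting Step (i).

**Step (iii).** *Finding the mixing rectangle.*

Start with $A_0\times W_0$, and let $p$ denote the density of the rarer label in the current rectangle. Whenever some $\eta_0$-subrectangle has a label of density less than $p^2$, pass to that subrectangle.

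After $i_0$ moves we would have a $2^{1-c}$-subrectangle with $p\le2^{-2^{i_0}}\le1/(4L)$, which Step (ii) excludes. So the process stops earlier, at a rectangle $A\times W_1$. There, $2^{-\kappa-2}<p\le1/2$, and both labels have density at least $p^2$ in every $\eta_0$-subrectangle. By (A.1), $|A|\ge2^{1500\kappa^2}$.

Call the rarer label $1$. Let $W$ consist of the columns of $W_1$ with at most $2^{1/4}p|A|$ ones. Markov's inequality gives
$$|W|\ge(1-2^{-1/4})|W_1|\ge|W_1|/8.$$
For any $W'\subseteq W$, it likewise shows that at least $|A|/8$ rows have at most $\sqrt2\,p|W'|\le\sqrt p\,|W'|$ ones in $W'$. This is (M1). A violation of (M2) would give an $\eta_0$-subrectangle of $A\times W_1$ in which some label has density less than $p^2$. ∎

## Appendix B. Supplementary Materials for Section 4: Proof of Lemma 8

Exchanging the labels does not affect $\tau$, so assume that (M1) and (M2) hold as written. Set
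$$\lambda=\log(1/p),\qquad T=\lceil6\kappa/\lambda\rceil,\qquad q=p^2,\qquad\theta=q^{3T}/8,\qquad M=1/\eta.$$
Since $1\le\lambda\le\kappa+2$, we have
$$T\le6\kappa,\qquad6\kappa\le\lambda T\le9\kappa,\qquad q^{-T}\le2^{18\kappa},\qquad\theta\ge2^{-57\kappa}\ge\eta.$$

### B.1 Walks in a Random Tree

Choose $3T$ independent uniform columns of $W$:
$$\xi=(w_1,\dots,w_T,\ x_{1,0},x_{1,1},\dots,x_{T,0},x_{T,1}).$$
We call $w=(w_1,\dots,w_T)$ the *message* and the other columns the *controls*. A *route* is a vector $a\in\{0,1\}^T$. For $1\le j\le T$, define a pattern $\pi_j$ on the $3T$ positions of $\xi$. It depends only on $a_1,\dots,a_j$, and its values are:

- $1$ at $w_1,\dots,w_T,x_{1,0},x_{1,1}$;
- $1-a_{i-1}$ at $x_{i,a_i}$ and $a_{i-1}$ at $x_{i,1-a_i}$, for $2\le i\le j$;
- $a_j$ at both $x_{i,0}$ and $x_{i,1}$, for $i>j$.

Take a tree of depth $T$ in which each internal node has two ordered groups of $M$ children, called groups $0$ and $1$. Label the non-root nodes by independent uniform rows of $A$, independently of $\xi$.

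The *walk* for $(w,a)$ starts at the root. Suppose it has visited rows $h_1,\dots,h_{j-1}$, and let $Y_{j-1}$ be the set of columns of $W$ in which all these rows are $1$. Thus $Y_0=W$. A row is *eligible* at step $j$ if it is light for $Y_{j-1}$ and has pattern $\pi_j$ on $\xi$. The walk moves to the first child in group $a_j$ whose row is eligible. It *fails* if there is no such child.

**Claim.** *With probability greater than $1/2$, all node labels are distinct, $A$ realizes all $2^{3T}$ patterns on $\xi$, and none of the $2^T$ walks fails.*

*Proof.* There are at most $(2M)^{T+1}\le2^{707\kappa^2}$ nodes. So two labels coincide with probability at most $2^{1414\kappa^2}/|A|\le2^{-86}$.

For a fixed pattern, reveal the columns one at a time. By (M2), except with probability $3T\eta$, each column retains at least a $q$ fraction of the rows that match so far. Here we use $q^{3T}\ge\eta$. Hence some pattern is missing with probability at most $2^{3T}\cdot3T\eta\le2^{-64\kappa}$.

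Now fix a route. For $F\subseteq[3T]$, let $E_j(F)$ be the set of rows of $A$ that are light for $Y_{j-1}$ and match $\pi_j$ at the positions in $F$. It is determined by $h_1,\dots,h_{j-1}$ and the columns $\xi_i$, $i\in F$. Write $E_j=E_j([3T])$ and $E_j^{-i}=E_j([3T]\setminus\{i\})$.

Call step $j$ *irregular* if, for some $F$ and some $i\notin F$,
$$|E_j(F)|\ge\eta|A|\quad\text{and}\quad|E_j(F\cup\{i\})|<q|E_j(F)|.\tag{B.1}$$
At a regular step, (M1) and induction on $|F|$ give $|E_j(F)|\ge q^{|F|}|A|/8\ge\theta|A|$ for all $F$. In particular,
$$|E_j|\ge\theta|A|\qquad\text{and}\qquad|E_j|\ge q|E_j^{-i}|\ \text{ for all }i.\tag{B.2}$$

We cannot apply (M2) directly to (B.1), because the earlier rows of the walk depend on $\xi_i$. We bound this dependence using (B.2). Given $\xi$ and the earlier steps, each row of $E_s$ is chosen at step $s$ with probability at most $1/|E_s|$.

Fix $j,F,i$. The probability that steps $1,\dots,j-1$ are regular and successful, and that (B.1) then holds, is therefore at most
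$$\mathbb E_\xi\sum_{h_1,\dots,h_{j-1}\in A}\ \Bigg(\prod_{s<j}\frac{\mathbf 1[h_s\in E_s^{-i}]}{q\,|E_s^{-i}|}\Bigg)\mathbf 1[\text{(B.1) holds}],$$
where $0/0=0$. For fixed $h_1,\dots,h_{j-1}$, neither the product nor $E_j(F)$ depends on $\xi_i$. By (M2), the last indicator has expectation at most $\eta$ over $\xi_i$. Summing the product successively over $h_{j-1},\dots,h_1$ gives at most $q^{-(j-1)}$. The whole expression is thus at most $q^{-T}\eta$.

A union bound over routes and over $j,F,i$ shows that an irregular step occurs with probability at most
$$2^T\cdot T\cdot2^{3T}\cdot3T\cdot q^{-T}\eta\le2^{6T}q^{-T}\eta\le2^{-46\kappa}.$$
A regular step fails with probability at most $(1-\theta)^M\le1/(\theta M)$. Over all routes and steps, this contributes at most $2^TT/(\theta M)\le2^{-31\kappa}$. The four error probabilities sum to less than $1/2$. ∎

### B.2 Choosing the Messages

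By averaging, we can fix the controls and distinct node labels so that at least half of the messages in $W^T$ are *good*. This means that all patterns on $\xi$ are realized and no walk fails. From now on we identify nodes with their rows.

Suppose a walk for $w$ ends at a given leaf. Then every $w_i$ lies in the set $Y_T$, which is determined by that leaf. Lightness gives $|Y_T|\le p^{T/2}|W|$. So the fraction of messages with a walk ending at this leaf is at most
$$p^{T^2/2}\le2^{-3\kappa T}.$$

Each good message uses $2^T$ leaves. Greedy selection therefore finds at least $2^{3\kappa T-T-1}\ge2^{\kappa T}$ good messages, no two of which share a leaf. Keep $m=2^{\kappa T}$ of them, $w^1,\dots,w^m$, and put
$$S_\ell=\{(w^\ell_1,1),\dots,(w^\ell_T,1),(x_{1,0},1),(x_{1,1},1)\}.$$

Apply Lemma 2 to the nonempty sets $U(S_\ell)$. Let $B=\bigcup_{\ell\in J}U(S_\ell)$ and $R=U\setminus B$. Every row with a zero at $x_{1,0}$ or $x_{1,1}$ belongs to $R$, so $R$ is nonempty.

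Call a non-root node *used* if it lies on the walk for some $(w^\ell,a)$ with $\ell\in J$. Such a node is consistent with $S_\ell$, so all used nodes belong to $B$.

### B.3 Setting the Preferences

Let $I$ be the set of used nodes that are not leaves. We specify how the orderings of $B$ begin, and complete them arbitrarily. Within a group, children keep their order.

- A member $h\in R$ begins with the used children of the root in group $0$ if $h(x_{1,0})=0$, and with those in group $1$ otherwise.
- A member of $I$ begins with itself, then its used children in group $0$, then its used children in group $1$.

For $\ell\in J$ and a route $a$, consider the following $2T+1$ examples:
$$(w^\ell_1,1),\dots,(w^\ell_T,1),\ (x_{1,1-a_1},1),\ (x_{1,a_1},1),\ (x_{2,a_2},1-a_1),\dots,(x_{T,a_T},1-a_{T-1}).\tag{B.3}$$
We claim that the last $T$ of them take every compatible learner along the walk for $(w^\ell,a)$.

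First consider a used child in group $a_j$ of the walk's node at depth $j-1$. Its position in the tree determines $a_1,\dots,a_j$ and $Y_{j-1}$. Since it is used, it is light for $Y_{j-1}$ and matches $\pi_j$ on the controls. Hence it is consistent with the first $T+1+j$ examples of (B.3) exactly when it is eligible at step $j$ of this walk.

Because $w^\ell$ is good, some row is consistent with the first $T+1$ examples and has a zero at $x_{1,a_1}$. This row lies in $R$, so after those examples the learner is at some $h\in R$. We have $h(x_{1,1-a_1})=1$, and $h(x_{1,a_1})=0$ since $h\notin U(S_\ell)$. Thus the ordering of $B$ at $h$ begins with group $a_1$. The next example completes $S_\ell$ and refutes all of $R$. The learner moves to $h_1$.

For $j\ge2$, suppose the learner is at $h_{j-1}$. This row has label $a_{j-1}$ at $x_{j,a_j}$, and so do all its used children in group $1-a_j$. The next example refutes all of them. The learner moves to the first consistent used child in group $a_j$, which is $h_j$. This proves the claim. In particular, every used node is reached with at most $2T+1$ examples.

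### B.4 Assigning the Targets

Let $g\in B$ be a hypothesis that is not a used node, and let $\ell$ be the index assigned to it by Lemma 2. Choose its route backwards:
$$a_T=0,\qquad a_{j-1}=1-g(x_{j,a_j})\quad(j=T,\dots,2).$$
Then $g$ is consistent with the entire sequence (B.3).

For each pair $(\ell,a)$ with $\ell\in J$, let $P_{\ell,a}$ consist of the leaf of its walk and all hypotheses just assigned to that pair. Distinct pairs have distinct leaves, so these sets partition $B\setminus I$. Each has at most $\lceil|U|/m\rceil+1$ members, all consistent with its sequence (B.3). Lemma 3 with $k=2T+1$ completes the proof. ∎

## Appendix C. Supplementary Materials for Section 4: Parts 2 and 3 of Theorem 4

### C.1 Part 2

We use the classes of Simon (2022). Orient the complete graph on $[N]$ uniformly at random. Take an instance $x_v$ and a hypothesis $g_v$ for each vertex, with $g_u(x_v)=1$ exactly when $u=v$ or $v\to u$. The hypotheses are distinct and $Z(g_v)=\{(x_v,1)\}$ is non-clashing, so $\mathrm{NCTD}=1$.

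Put $k=\lfloor\frac12\sqrt{\log N/\log\log N}\rfloor$ and $\gamma=\log^3N$.

**Lemma 11.** *With probability $1-o(1)$, every $k$-chain has length at most $(2\gamma)^k$.*

We pass to a spread family of samples and apply Janson's inequality, following ideas from robust sunflower lemmas (Rossman, 2014; Alweiss et al., 2021). We use the inequality in the following form (Janson et al., 2000, Theorem 2.14). Let a random set contain each element independently, and let $\mu$ be the expected number of members of a family $\mathcal F$ contained in it. Let $\bar\Delta$ be the sum, over ordered intersecting pairs $S,S'\in\mathcal F$ including equal pairs, of the probability that it contains $S\cup S'$. Then it contains no member of $\mathcal F$ with probability at most $\exp(-\mu^2/(2\bar\Delta))$.

*Proof of Lemma 11.* Suppose there is a longer chain. Pad each sample to exactly $k$ examples consistent with its hypothesis. This preserves the chain property, and the samples of a chain are distinct. A uniformly random labeling of the instances agrees with each sample with probability $2^{-k}$. We may therefore keep more than $\gamma^k$ members whose samples agree with a common labeling.

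Choose a maximal set $K$ contained in more than $\gamma^{k-|K|}$ of these samples, and let $n$ be the number of samples containing it. Then $|K|<k$ and $n>\gamma$. Keep these $n$ members, and call the sets $S_i\setminus K$ *petals*. By maximality, each nonempty set $Y$ is contained in at most $n\gamma^{-|Y|}$ petals.

Let $m=\lfloor n/2\rfloor$. Each of the last $m$ petals refutes each of the first $m$ hypotheses, since those hypotheses are consistent with $K$. Among these hypotheses $g_v$, choose the $r=\lfloor m/(2k)\rfloor\ge m/(4k)$ for which $x_v$ occurs in the fewest of the last $m$ petals. At most $rk\le m/2$ of those petals involve a chosen vertex. Discard them.

We obtain $r$ vertices and a nonempty family $\mathcal F$ of at most $m$ samples with these properties:

- The samples have a common size between $1$ and $k$, agree with a common labeling, and avoid the instances of the $r$ vertices.
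- Every nonempty $Y$ is contained in at most $6\gamma^{-|Y|}|\mathcal F|$ samples, since $n\le3m\le6|\mathcal F|$.

Call any such pair of a vertex set and a family a *configuration of order $m$*. There are at most $(2N)^{2km}$ of them. In the configuration just found, every sample refutes all $r$ hypotheses. We bound the probability of this event for a fixed configuration.

The relevant labels are independent fair bits, because the row vertices and column vertices are disjoint. Consider one row, and let the random set consist of the examples of the common labeling with which that row agrees. For independent uniform $S,S'\in\mathcal F$,
$$\frac{\bar\Delta}{\mu^2}=\mathbb E\big[2^{|S\cap S'|}\mathbf 1[S\cap S'\ne\varnothing]\big]\le2\,\mathbb E_S\sum_{\varnothing\ne Y\subseteq S}\Pr[Y\subseteq S']\le12\big((1+1/\gamma)^k-1\big)\le\frac{24k}{\gamma}.$$
So every sample refutes all $r$ rows with probability at most
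$$\exp\Big(-\frac{\gamma r}{48k}\Big)\le\exp\Big(-\frac{\gamma m}{192k^2}\Big)\le\exp\Big(-\frac{m\log^2N}{192}\Big).$$
The number of configurations of order $m$ is $\exp(O(m\log^{3/2}N))$. Summing over $m$ gives $o(1)$. ∎

*Proof of Part 2.* Fix a tournament satisfying Lemma 11, an initial hypothesis and any local preference function. Break ties by a fixed order.

For a hypothesis $h$, consider all hypotheses to which the learner can move from $h$ when its version space is defined by at most $k$ examples. Arrange them in the preference order at $h$, each with a sample that causes the move. This is a $k$-chain, so there are at most $(2\gamma)^k$ of them.

Consequently, at most $k(2\gamma)^{k^2}$ hypotheses can be reached at times $1,\dots,k$. The logarithm of this number is at most $(3/4+o(1))\log N$. For large $N$, some target therefore needs at least $k+1$ examples. ∎

### C.2 Part 3

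Let $\mathcal X=\mathbb F_2^d\setminus\{0\}$. Let $\mathcal H$ consist of the $2^d$ parities $g_a(x)=\langle a,x\rangle$ and the $2^d-1$ singleton indicators $e_x$. Take $h_0=g_0$.

The bipartite graph joining nonzero $a$ to $x$ when $\langle a,x\rangle=1$ is regular, so it has a perfect matching $x\mapsto a(x)$. After itself, let $g_0$ list all the singletons first, and let $e_x$ list $g_{a(x)}$ first. The example $(x,1)$ reaches $e_x$. The parity $g_{a(x)}$ has $2^{d-1}\ge2$ ones, and a second positive example for it moves the learner from $e_x$ to $g_{a(x)}$. Hence $\mathrm{LTD}(\mathcal H,h_0)\le2$.

For the lower bound we use only the parities, whose non-clashing teaching was studied by Fallat et al. (2023). The argument is the standard rank bound for fooling sets (Dietzfelbinger et al., 1996).

Given a non-clashing teacher $Z$ with sets of size at most $t$, let $D(a,b)$ indicate that $g_b$ is consistent with $Z(g_a)$. Over $\mathbb F_2$,
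$$D(a,b)=\prod_{(x,y)\in Z(g_a)}\big(1+y+\langle b,x\rangle\big).$$
Each row of $D$ is a polynomial of degree at most $t$ in $b$, so $\operatorname{rank}D\le\sum_{i\le t}\binom di$. The entrywise product of $D$ and $D^{\mathsf T}$ is the identity matrix, so $(\operatorname{rank}D)^2\ge2^d$. If $t\le d/10$, the binomial sum is at most $2^{0.47d}$, a contradiction. ∎

## Appendix D. Supplementary Materials for Section 5: Proof of Lemma 10

**Step (i): Halving sequences.** We recursively define an order on $U$ and a sequence $\mathbf z(h)$ of examples for each $h\in U$. If $|U|=1$, the sequence is empty. Otherwise, choose an example $z$ with $1\le|U(z)|\le|U|/2$, and put $U_1=U(z)$ and $U_0=U\setminus U_1$. Recurse on both parts, place $U_0$ before $U_1$, and prepend $z$ to the sequences of $U_1$.

The following properties hold by induction.

- **(a)** Each $h$ is the first hypothesis consistent with $\mathbf z(h)$.
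- **(b)** Every prefix of one of the sequences is one of the sequences.
- **(c)** If a sequence has a proper extension among them, it has an extension by one example that has no further extension.

Properties (a) and (b) are immediate. For (c), no sequence of $U_0$ begins with $z$, so nonempty sequences inherit the property from their part. The empty sequence inherits it from $U_0$ if $|U_0|\ge2$. Otherwise $|U_1|=1$, and $(z)$ is the required extension.

**Step (ii): Counting short sequences.** Let $n_j(U)$ be the number of sequences of length at most $j$, and let $\phi_j(v)=\sum_{i=0}^j(\ln v)^i/i!$. We claim that $n_j(U)\ge\phi_j(|U|)$. This is clear if $j=0$ or $|U|=1$.

Otherwise, $n_j(U)=n_j(U_0)+n_{j-1}(U_1)$. The derivative $\phi_j'(v)=\phi_{j-1}(v)/v$ is nonincreasing for $v\ge1$. Since $|U_1|\le|U_0|$,
$$\phi_j(|U|)-\phi_j(|U_0|)\le|U_1|\,\phi_j'(|U_1|)=\phi_{j-1}(|U_1|).$$
The claim follows by induction.

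Call $h$ *terminal* if $\mathbf z(h)$ has length at most $j$ and is not a proper prefix of another sequence of length at most $j$. By (c), each non-terminal sequence of length at most $j$ has a terminal extension by one example. These extensions are distinct. So the number $m$ of terminal hypotheses satisfies
$$m\ge n_j(U)/2\ge(\ln n)^j/(2\,j!).$$

**Step (iii): Setting the preferences.** Apply Lemma 2 to the sets $U(\mathbf z(c))$ for terminal $c$, obtaining a set $J$ of terminal hypotheses. Put $B=\bigcup_{c\in J}U(\mathbf z(c))$ and $R=U\setminus B$. The first hypothesis of $U$ has the empty sequence and is not terminal. By (a), it lies in $R$.

Let $I$ consist of all $h$ such that $\mathbf z(h)$ refutes all of $R$ and is a proper prefix of some $\mathbf z(c)$, $c\in J$. Then $I\subseteq B\setminus J$. Give every member of $R\cup I$ the order from Step (i), restricted to $B$. A member of $I$ moves itself to the front.

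Present $\mathbf z(c)$, $c\in J$, to a compatible learner. It stays in $R$ until $R$ is refuted, which happens by the end of the sequence. From that moment on, it is at the hypothesis whose sequence is the current prefix. Indeed, that hypothesis exists by (b), belongs to $I\cup\{c\}$, and is the first consistent hypothesis by (a). The hypothesis of the preceding prefix comes earlier in the order, so it has been refuted.

Thus every member of $I\cup J$ is reached with at most $j$ examples. Let $P_c$ consist of $c$ and the hypotheses assigned to $c$ that lie outside $I\cup J$. All of them are consistent with $\mathbf z(c)$, and Lemma 3 applies. ∎
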